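\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cvd}{\overset{\mathcal D}{\rightarrow}}

\begin{document}
\title{Identification of finitely many hidden trader types\\ in linear Hawkes processes from pooled counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
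\maketitle

\begin{abstract}
We study a stationary linear Hawkes process with finitely many trader types when only the total number of trades in each time bin is recorded. We first prove that the long-run cumulants of this single count determine the number of types, their baselines and their whole branching matrix up to relabelling, once inactive types are deleted and types with the same cascade size distribution are merged. This needs no genericity assumption, and the proof rests on the Ax--Schanuel theorem. For almost every parameter with $d$ types, the first $d^2+d+1$ cumulants suffice among models with at most $d$ types, and this number is optimal up to one. Under an explicit generic condition, the pooled counts at any one bin width also determine the kernels, among models with no types to delete or merge whose kernels all have a latency or are all mixtures of exponentials. Finally, for almost every parameter and kernels with an exponential moment, a least squares procedure selects the number of types consistently and is asymptotically normal. In the worst case, the observation time must grow exponentially in $d^2$.
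\end{abstract}
\textbf{Keywords}: Ax--Schanuel theorem; Bin counts; Hawkes processes; Identification; Trader type heterogeneity; Wald test.

\section{Introduction}

Hawkes processes (Hawkes, 1971) describe events which trigger further events. In a market with $d$ trader types, the trades $N^j$ of type $j$ arrive with intensity
\begin{equation}\label{intensity}
\lambda^j_t=\nu_j+\sum_{i=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,dN^i_s .
\end{equation}
Here, $\nu_j$ is the baseline and the kernel $h_{ij}$ is the effect of a trade of type $i$ on the traders of type $j$. The integrals $m_{ij}=\int h_{ij}$ form the branching matrix $M$. Rambaldi et al.\ (2019) fit a model of this kind to data which identify the market participants. Public data do not identify them, so that only the pooled process $N=N^1+\dots+N^d$ is visible.

Poignard and Potiron (2026) infer trader types from the pooled process. They cut time into bins of width $\Delta$, fit a sum of exponential kernels to the bin counts by ordinary least squares, and read each exponential as a trader type. They report three types. This raises the question of the present paper: what can counts with neither labels nor exact times reveal about the trader types behind them? The answer cannot come from the shape of a single kernel, because any splitting of that kernel into nonnegative pieces gives a multitype model with the same pooled process (see Section~\ref{secsetting}). We show that types are instead revealed by the activity which their trades set off.

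The closest earlier work uses integrated cumulants, computed in Jovanovi\'c et al.\ (2015). For one type, the mean and the variance of long-window counts give the branching ratio (Hardiman and Bouchaud, 2014). For several labelled types, Achab et al.\ (2018) estimate $M$ from the joint cumulants of order at most three, with identification as an assumption. Jung and Lee (2026) prove generic local identification for two or three labelled streams with a latent common factor. For bin counts, Kirchner (2017) lets the bin width shrink, while Cheysson and Lang (2022) keep it fixed and assume that a univariate parametric model is identified by its spectrum. Bonnet et al.\ (2024) consider a Hawkes process pooled with Poisson noise. In the literature on branching processes, Bollob\'as and Riordan (2011) study what the whole family tree reveals when the types are erased. We observe only the number of vertices of that tree. We are not aware of earlier work recovering a branching matrix from this number.

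The main idea of the paper is that the generating functions of the cascade sizes solve a system of exponential equations. The theorem of Ax (1971) on functional transcendence then forbids any linear relation between distinct generating functions. We deduce that the long-run cumulants of $N$ determine $d$, $\nu$ and $M$ in every stable model with finitely many types, up to relabelling, deletion of inactive types and merging of types with the same cascade size distribution (see Theorem~\ref{thident}). For almost every parameter, $d^2+d+1$ cumulants suffice among models with at most $d$ types (see Theorem~\ref{thnumber}). Under an explicit generic condition, the counts at any bin width determine the kernels too, provided that the models compared have no types to delete or merge and that their kernels all have a latency or are all mixtures of exponentials (see Theorem~\ref{thkernel}). For kernels with an exponential moment, we obtain a central limit theorem at almost every parameter (see Theorem~\ref{thclt}) and a Wald test of heterogeneity (see Corollary~\ref{corwald}).

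Section~\ref{secsetting} describes the model and Section~\ref{secest} the estimators. Section~\ref{sectheory} states the theorems, Section~\ref{seclimits} discusses their limits and Section~\ref{secconc} concludes. The proofs are in Appendix~\ref{secproofs}.

\section{Setting: Hawkes processes with hidden trader types}\label{secsetting}

In this section, we define the model, its cascades and the ambiguities that cumulants cannot resolve.

A \emph{network} consists of an integer $d\ge1$, baselines $\nu_i\ge0$ which are not all zero, and integrable kernels $h_{ij}\ge0$ on $(0,\infty)$ such that $M$ has spectral radius less than one. Rows of $M$ are indexed by the triggering type. The \emph{parameter} of the network is $\theta=(\nu,M)$. It ranges over a set $\Theta_d\subset\R^p$, in which $p=p_d=d^2+d$. We consider the stationary process with intensity \eqref{intensity} and observe the counts
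\[
y_k=N\big([k\Delta,(k+1)\Delta)\big)
\]
for a fixed bin width $\Delta>0$.

We use the cluster representation of Hawkes and Oakes (1974). Exogenous trades of type $i$ arrive as a Poisson process of rate $\nu_i$. A trade of type $i$ at time $t$ triggers trades of type $j$ according to a Poisson process of intensity $h_{ij}(\cdot-t)$, independently of everything else. A trade and all its descendants form a \emph{cascade}. We denote by $C_i$ the counting measure of a cascade started by type $i$ at time $0$, and by $S_i$ its size. The functions $G_i(z)=\E[z^{S_i}]$ satisfy
\begin{equation}\label{fixed}
G_i(z)=z\,e^{u_i(z)},\qquad u_i(z)=\sum_{j=1}^d m_{ij}\big(G_j(z)-1\big).
\end{equation}
This system determines their Taylor coefficients at $0$ recursively. As $I-M$ is invertible, the implicit function theorem shows that they are holomorphic at $z=1$. By Pringsheim's theorem, $S_i$ then has an exponential moment. The \emph{long-run cumulants} are
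\begin{equation}\label{kappa}
\kappa_r(\theta)=\lim_{L\to\infty}\frac{\cum_r\big(N([0,L))\big)}{L}=\sum_{i=1}^d\nu_i\,\E[S_i^r],\qquad r\ge1,
\end{equation}
in which $\cum_r$ is the cumulant of order $r$. The second equality is checked in Appendix~\ref{secproofclt}. The law of $(y_k)$ determines these numbers for every $\Delta$.

\begin{definition}[reduced parameter]
A type $j$ is \emph{active} if there is a chain $i_0,\dots,i_n=j$ with $n\ge0$ and $\nu_{i_0}m_{i_0i_1}\cdots m_{i_{n-1}i_n}>0$. A parameter, or a network, is \emph{reduced} if all types are active and $S_1,\dots,S_d$ have pairwise distinct laws. The \emph{reduction} of a parameter deletes the inactive types and merges into one class the types whose cascade sizes have the same law. A class $K$ has baseline $\sum_{i\in K}\nu_i$, and the entry from $K$ to a class $K'$ is $\sum_{j\in K'}m_{ij}$ for any $i\in K$.
\end{definition}

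Lemma~\ref{lemreduction} shows that the reduction is well defined and can be read off $M$. Since $\Pb(S_i=1)=\exp(-\sum_jm_{ij})$, a parameter with active types and distinct row sums is reduced. Baselines may vanish, which allows for purely reactive traders.

Suppose that $h_{ij}=\alpha_jh_j$ does not depend on $i$, so that traders differ only in how they react. Summing \eqref{intensity} over $j$ shows that $N$ is a univariate Hawkes process with kernel $\sum_j\alpha_jh_j$. With exponential $h_j$, this is the stationary version of the model of Poignard and Potiron (2026). Its reduction has one type, whatever the number of exponentials.

Finally, we will also consider \emph{order sizes}. Each trade of type $i$ then carries an independent, bounded, positive integer size, whose generating function is a polynomial $f_i$. If $S_i$ is read as the total volume of the cascade, then \eqref{fixed} holds with $G_i=f_ie^{u_i}$, and the right side of \eqref{kappa} defines the long-run cumulants of the traded volume. The function $e^{u_i}$ generates the \emph{triggered volume}, which excludes the first trade. Order sizes appear only in Theorem~\ref{thident}(b) and its proof.

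\section{Estimation based on ordinary least squares}\label{secest}

This section constructs estimators from the counts $y_0,\dots,y_{T-1}$. We choose a block length $\ell=\ell_T$ which is a multiple of $\Delta$. We set $B_k=N([(k-1)\ell,k\ell))$ and $n=\lfloor T\Delta/(2\ell)\rfloor$. Writing $c_r$ for the $r$th cumulant of the empirical distribution of a sample, we define
\[
\widehat\kappa_r=\frac1\ell\Big\{c_r\big((B_{2k-1}+B_{2k})_{k\le n}\big)-c_r\big((B_{2k-1})_{k\le n}\big)\Big\}.
\]
The difference removes the edge effect of the blocks, in the same way as the flat-top windows of Politis and Romano (1995). For $\theta\in\Theta_d$, the objective function is
\[
SSR_d(\theta)=\sum_{r=1}^{p_d+1}\big(\widehat\kappa_r-\kappa_r(\theta)\big)^2 .
\]
The functions $\kappa_r(\theta)$ are rational, and Lemma~\ref{lemflow} computes them recursively. We let $\widehat d$ be the smallest $d\le T$ such that $\inf_{\Theta_d}SSR_d<T^{-1/2}$.

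With $d=\widehat d$, we take a measurable $\check\theta\in\Theta_d$ which minimizes $SSR_d$ up to $1/T$, and we label its types by increasing row sums. We denote by $\kappa=(\kappa_1,\dots,\kappa_p)'$ the vector of the first $p$ cumulants and by $J(\theta)$ its Jacobian matrix. The final estimator is given by one Newton step,
\[
\widehat\theta=\check\theta+J(\check\theta)^{-1}\big(\widehat\kappa-\kappa(\check\theta)\big).
\]
At the true parameter $\theta^*$, we introduce the variance matrices
\[
V_T=\diag(v_1,\dots,v_p),\quad v_r=2\,r!\,(2^r-1)\,\kappa_2^r\,\ell^{\,r-1},\quad D_T=J(\theta^*)^{-1}V_T\big(J(\theta^*)^{-1}\big)'.
\]
The estimator $\widehat D_T$ replaces $\kappa_2$ by $\widehat\kappa_2$ and $\theta^*$ by $\check\theta$. To test the null hypothesis $H_0$ that the reduction of $\theta^*$ has one type, we use the Wald statistic
\[
W_T=\frac{T\Delta}{84\,\widehat\kappa_2^3\,\ell^2}\Big(\widehat\kappa_3-3\,\frac{\widehat\kappa_2^2}{\widehat\kappa_1}+2\,\frac{\widehat\kappa_2^{3/2}}{\widehat\kappa_1^{1/2}}\Big)^2 .
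\]
Each of these statistics is given an arbitrary value when it is undefined.

\section{Identification and asymptotic theorems}\label{sectheory}

We begin with the main theorem. It describes exactly what the long-run cumulants determine.

\begin{theorem}[Identification from one count]\label{thident}
Consider two networks, possibly with different numbers of types.
\begin{enumerate}
\item They have the same long-run cumulants of all orders if and only if the reductions of their parameters coincide up to relabelling.
\item Suppose that both have order sizes, that all types are active, and that within each network the triggered volumes have pairwise distinct laws. If the long-run cumulants of the volumes agree at all orders, then the two networks have the same $d$, $\nu$, $M$ and $f_1,\dots,f_d$ up to relabelling.
\end{enumerate}
\end{theorem}

For a reduced network, one scalar sequence therefore determines which type excites which, in what direction and how strongly. No bound on the number of types is needed. In (b), distinct row sums again imply the condition on the laws.

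The next theorem gives the number of cumulants needed at almost every parameter.

\begin{theorem}[Number of cumulants]\label{thnumber}
For each $d$, there is a nonzero polynomial $\Phi_d$ on $\R^p$ such that every $\theta\in\Theta_d$ with $\Phi_d(\theta)\ne0$ has the following properties.
\begin{enumerate}
\item Its coordinates are positive and its row sums are distinct.
\item If $\theta_n\in\Theta_d$ and $\kappa_r(\theta_n)\to\kappa_r(\theta)$ for $r\le p+1$, then $\theta_n\to\theta$ up to relabelling. In particular, the first $p+1$ cumulants determine $\theta$ in $\Theta_d$ up to relabelling.
\item The matrix $J(\theta)$ is invertible. In particular, the first $p-1$ cumulants are constant along a curve through $\theta$ and do not determine it.
\item For each $d'<d$, the vector $(\kappa_r(\theta))_{r\le p_{d'}+1}$ is at a positive distance from the set of such vectors generated by $\Theta_{d'}$.
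\end{enumerate}
\end{theorem}

We call a parameter \emph{regular} if it satisfies (a)--(d). For instance, thirteen cumulants determine a regular parameter with three trader types among those with at most three.

We now turn to the kernels. A kernel \emph{has a latency} if it vanishes on some interval $(0,\delta)$, however short (see Potiron and Volkov (2026) for latency in trading). It is otherwise arbitrary. A kernel is a \emph{mixture of exponentials} if it equals $\int_{(0,\infty)}e^{-bt}\mu(db)$ for a signed measure with $\int b^{-1}|\mu|(db)<\infty$. This covers finite sums of exponentials and the power laws $(c+t)^{-1-\gamma}$.

\begin{condition}\label{condkernel}
\begin{enumerate}
\item We have $\nu_i>0$ and $m_{ii}>0$ for every $i$.
\item The matrix $M$ is invertible.
\item For $i\ne j$, either $\nu_im_{ij}\ne\nu_jm_{ji}$ or $m_{ij}=m_{ji}=0$.
\end{enumerate}
\end{condition}

Condition~\ref{condkernel} holds for almost every parameter and does not involve the shapes of the kernels. Part (b) lets us separate the types in the pooled counts. Self-excitation in (a) lets us see inside the bins, and (c) lets us tell $h_{ij}$ from $h_{ji}$.

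\begin{theorem}[Identification of the kernels]\label{thkernel}
Consider two reduced networks, one of which satisfies Condition~\ref{condkernel}. Assume that the kernels of both networks all have a latency, or that they are all mixtures of exponentials. If the counts $(y_k)_{k\in\Z}$ have the same law for one bin width $\Delta>0$, then, up to relabelling, the networks have the same parameter and the same kernels almost everywhere.
\end{theorem}

The bin width may be far larger than the latency or the support of the kernels. We next give the condition needed for estimation.

\begin{condition}\label{condclt}
\begin{enumerate}
\item There is $a>0$ such that $\int_0^\infty e^{at}h_{ij}(t)\,dt<\infty$ for all $i,j$.
\item We have $\ell/\log T\to\infty$ and $\ell=O((\log T)^2)$ as $T\to\infty$.
\end{enumerate}
\end{condition}

Condition~\ref{condclt} ensures that a cascade is very rarely longer than a block.

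\begin{theorem}[Central limit theorem]\label{thclt}
Assume that Condition~\ref{condclt} holds and that $\theta^*\in\Theta_d$ is regular, with types labelled by increasing row sums. Then, for any fixed $\Delta>0$ and as $T\to\infty$, we have $\Pb(\widehat d=d)\to1$ and
\[
D_T^{-1/2}\sqrt{T\Delta}\,(\widehat\theta-\theta^*)\cvd\mathcal N(0,I_p).
\]
The same convergence holds with $\widehat D_T$ in place of $D_T$.
\end{theorem}

The rate is thus $\sqrt{T\Delta}$ up to the logarithmic factor $\ell^{(p-1)/2}$. For a given horizon and block length, the matrix $D_T$ depends neither on the bin width nor on the shapes of the kernels.

\begin{corollary}[Wald test]\label{corwald}
Assume that Condition~\ref{condclt} holds. Under $H_0$, the statistic $W_T$ converges in distribution to a chi-squared variable with one degree of freedom. If $\theta^*$ is regular with $d\ge2$, then $W_T\to\infty$ in probability.
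\end{corollary}

\section{Practical limits}\label{seclimits}

In this section, we give two limits of inference from pooled counts. First, no method works uniformly well when there are many types.

\begin{proposition}\label{proplower}
Let $d\ge2$, $T\ge1$ and $\Delta>0$. There are two reduced networks with baselines $1/d$, row sums $\frac14+\frac{i}{4d}$ and compactly supported kernels, such that:
\begin{enumerate}
\item some entry $m_{ij}$ is zero in one network and at least $1/(2d)$ in the other;
\item the two laws of $(y_0,\dots,y_{T-1})$ are within $3T\Delta\,(\sqrt e/2)^{d^2-d}$ in total variation.
\end{enumerate}
\end{proposition}

Since $\sqrt e/2<1$, detecting a link takes a time exponential in $d^2$ in the worst case. The Wald test, in contrast, uses only three cumulants.

Secondly, Theorem~\ref{thident} fails for a continuum of types. Take two types with zero baselines and with rows $m_1,m_2\in\R_+^2$ of distinct sums. Add exogenous types $x\in\R_+^2$, which arrive at rate $\mu(dx)$ and trigger a Poisson number of trades of type $j$ with mean $x_j$. The long-run cumulants depend only on the function $z\int e^{x\cdot(G(z)-\mathbf 1)}\mu(dx)$. Let $\gamma$ be the boundary of a small square in $\R_+^2$, and define a nonzero signed measure $\mu$ by
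\[
\int\varphi\,d\mu=\sum_{j=1}^2\oint_\gamma\varphi(x+m_j)\,e^{x_1+x_2}\,dx_j .
\]
By \eqref{fixed}, we have $z\int e^{x\cdot(G-\mathbf 1)}\mu(dx)=\oint_\gamma e^{x\cdot G}(G_1dx_1+G_2dx_2)=0$. The positive and negative parts of $\mu$ thus describe mutually singular populations of exogenous traders with the same cumulants.

\section{Conclusion}\label{secconc}

We have shown that the long-run cumulants of the pooled count determine the reduced parameter of any stationary linear Hawkes process with finitely many types. Under further conditions, we have also identified the kernels and given estimators and a test at any bin width. The results rely on constant baselines and Poisson offspring, and they merge types which differ only in timing. We leave open whether Theorem~\ref{thkernel} holds for all integrable kernels, and whether $d^2+d$ cumulants suffice for $d\ge2$.

\begin{thebibliography}{99}\small
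\bibitem{a} Achab, M., Bacry, E., Ga\"iffas, S., Mastromatteo, I. and Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.} 18. arXiv:1607.06333.
\bibitem{b} Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
\bibitem{c} Bollob\'as, B. and Riordan, O. (2011). Sparse graphs: metrics and random models. \emph{Random Structures Algorithms} 39, 1--38.
\bibitem{d} Bonnet, A., Cheysson, F., Martinez Herrera, M. and Sangnier, M. (2024). Spectral analysis for the inference of noisy Hawkes processes. arXiv:2405.12581.
\bibitem{e} Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. \emph{Ann. Statist.} 50, 1722--1746.
\bibitem{f} Hardiman, S. J. and Bouchaud, J.-P. (2014). Branching-ratio approximation for the self-exciting Hawkes process. \emph{Phys. Rev. E} 90, 062807.
\bibitem{g} Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. \emph{Proc. 47th ACM STOC}, 753--760.
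\bibitem{h} Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 83--90.
\bibitem{i} Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.
\bibitem{j} Jovanovi\'c, S., Hertz, J. and Rotter, S. (2015). Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91, 042802.
\bibitem{k} Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
\bibitem{l} Kirchner, M. (2017). An estimation procedure for the Hawkes process. \emph{Quant. Finance} 17, 571--595.
\bibitem{m} Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.
\bibitem{n} Ljung, L. and Glad, T. (1994). On global identifiability for arbitrary model parametrizations. \emph{Automatica} 30, 265--276.
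\bibitem{o} Poignard, B. and Potiron, Y. (2026). Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696.
\bibitem{p} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{J. Time Ser. Anal.} 16, 67--103.
\bibitem{q} Potiron, Y. and Volkov, V. (2026). Mutually exciting point processes with latency. \emph{J. Amer. Statist. Assoc.} 121, 326--337.
\bibitem{r} Rambaldi, M., Bacry, E. and Muzy, J.-F. (2019). Disentangling and quantifying market participant volatility contributions. \emph{Quant. Finance} 19. arXiv:1807.07036.
\end{thebibliography}

\appendix
\section{Proofs}\label{secproofs}

When two networks are compared, a tilde marks the quantities of the second one.

\subsection{Identification from one count}

We use the one-variable case of Theorem~3 in Ax (1971): \emph{if $r\ge1$ germs of holomorphic functions $w_1,\dots,w_r$ at a point vanish there and are linearly independent over $\mathbb Q$, then the field $\C(w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})$ has transcendence degree at least $r+1$ over $\C$.} The following lemma is the key step of the paper.

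\begin{lemma}\label{lemax}
Let $u_1,\dots,u_k$ be holomorphic germs at $z=1$ which vanish at $1$. Assume that each is a polynomial in $z,e^{u_1},\dots,e^{u_k}$, and let $\Gamma$ be the additive group that they generate. Then the functions $e^u$, $u\in\Gamma$, are linearly independent over $\C(z)$.
\end{lemma}

\begin{proof}
The group $\Gamma$ is finitely generated and torsion free, so it has a $\Z$-basis $w_1,\dots,w_r$. The case $r=0$ is trivial. Each $e^{u_i}$ is a Laurent monomial in the $e^{w_j}$. Hence the field $F=\C(z,e^{w_1},\dots,e^{w_r})$ contains every $u_i$, and therefore every $w_j$. By the theorem of Ax, $F$ has transcendence degree at least $r+1$. Its $r+1$ generators are thus algebraically independent. Distinct elements of $\Gamma$ give distinct Laurent monomials in the $e^{w_j}$, which proves the lemma.
\end{proof}

By \eqref{fixed}, the lemma applies to the functions $u_i$ of one network, or of two networks taken together, with or without order sizes. We say that a partition of the types is \emph{equitable} if, for all classes $K$ and $K'$, the sum $\sum_{j\in K'}m_{ij}$ is the same for all $i\in K$.

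\begin{lemma}\label{lemreduction}
The partition of the active types by the law of $S_i$ is their coarsest equitable partition. The reduction is a reduced parameter with the same cumulants.
\end{lemma}

\begin{proof}
Inactive types have zero baseline and are not triggered by active types, so we may delete them. Given an equitable partition, let $\overline M$ be the matrix of class sums. It represents $M$ on the vectors which are constant on classes, so its spectral radius is less than one. The solution of \eqref{fixed} for $\overline M$, repeated within each class, solves \eqref{fixed} for $M$. By uniqueness, $G_i$ is constant on classes, and merging the classes preserves the $G_i$ and the cumulants.

Conversely, suppose that $G_i=G_k$. Then $u_i=u_k$, as both vanish at $1$. Evaluating at $z=0$ shows that rows $i$ and $k$ have the same sum, so that $\sum_j(m_{ij}-m_{kj})G_j=0$. The distinct functions among the $G_j$ are linearly independent by Lemma~\ref{lemax}. Hence the partition by the law of $S_i$ is equitable.
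\end{proof}

\begin{proof}[Proof of Theorem~\ref{thident}]
By Lemma~\ref{lemreduction}, part (a) follows from part (b) with $f_i(z)=z$. In (b), the functions $u_i$ are distinct within each network. We say that a type $j$ of the first network \emph{matches} a type $k$ of the second if $u_j=\widetilde u_k$. Each type has at most one match.

Suppose that real numbers $a_j$ and $\widetilde a_k$ satisfy, near $z=1$,
\begin{equation}\label{match}
\sum_ja_j(G_j-1)=\sum_k\widetilde a_k(\widetilde G_k-1).
\end{equation}
The identity extends to the unit disc, and $z=0$ gives $\sum_j a_j=\sum_k\widetilde a_k$. Thus $\sum_ja_jf_je^{u_j}=\sum_k\widetilde a_k\widetilde f_ke^{\widetilde u_k}$. By Lemma~\ref{lemax}, every unmatched type has coefficient zero, and $a_jf_j=\widetilde a_k\widetilde f_k$ for every matched pair. Taking $z=1$ gives $a_j=\widetilde a_k$, and then $f_j=\widetilde f_k$ if $a_j\ne0$.

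The $\kappa_r$ are the derivatives at $0$ of the analytic function $x\mapsto\sum_i\nu_i(G_i(e^x)-1)$, which vanishes at $0$. So \eqref{match} holds with the baselines as coefficients. Hence every type with a positive baseline is matched, and matched types have equal baselines. Next, if $i$ matches $l$, then $u_i=\widetilde u_l$ is exactly \eqref{match} with $a_j=m_{ij}$ and $\widetilde a_k=\widetilde m_{lk}$. Hence every type triggered by a matched type is matched, and $m_{ij}=\widetilde m_{lk}$ whenever $j$ matches $k$.

As all types are active, matching is a bijection which preserves $\nu$ and $M$. Each type has a positive coefficient in one of these identities, so the $f_j$ are preserved too.
\end{proof}

\subsection{Number of cumulants}

We show that the cumulants are the successive derivatives of one function along a vector field. We then use an elimination argument which is standard in system identification (see Ljung and Glad, 1994). Let $A$ be the ring $\R[\theta,1/\det(I-M)]$, and let $s=(I-M)^{-1}\mathbf 1$ be the vector of mean cascade sizes.

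\begin{lemma}\label{lemflow}
Each $\kappa_r$ belongs to $A$. We have $\kappa_1=\sum_i\nu_is_i$ and $\kappa_{r+1}=\mathcal L\kappa_r$, in which
\[
\mathcal L=\sum_i\nu_is_i\frac{\partial}{\partial\nu_i}+\sum_{i,j}m_{ij}s_j\frac{\partial}{\partial m_{ij}}.
\]
\end{lemma}

\begin{proof}
For small real $x$, let $\theta_x\in\Theta_d$ have coordinates $\nu_iG_i(e^x)$ and $m_{ij}G_j(e^x)$. The functions $G_i(ze^x)/G_i(e^x)$ solve \eqref{fixed} for $\theta_x$. Therefore $\kappa_r(\theta_x)=\sum_i\nu_i\E[S_i^re^{xS_i}]$. We differentiate at $x=0$ and argue by induction on $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thnumber}]
Let $q\le p$ be the largest integer such that $\kappa_1,\dots,\kappa_q$ are algebraically independent in $A$. Choose a nonzero polynomial $P_d$ with $P_d(\kappa_1,\dots,\kappa_{q+1})=0$ and with minimal degree in its last variable. By minimality, $\sigma=(\partial_{q+1}P_d)(\kappa_1,\dots,\kappa_{q+1})$ is a nonzero element of $A$. Applying $\mathcal L^k$ to the relation gives polynomials $R_k$ such that
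\[
\sigma\,\kappa_{q+1+k}=R_k(\kappa_1,\dots,\kappa_{q+k}),\qquad k\ge1 .
\]
Let $U$ be the open dense subset of $\Theta_d$ on which (a) holds and $\sigma\ne0$. If $\theta\in U$ and $\widetilde\theta\in\Theta_d$ share their first $q+1$ cumulants, these equations show that they share all cumulants. By Theorem~\ref{thident}, the reduction of $\widetilde\theta$ then has $d$ types, and $\widetilde\theta$ is a relabelling of $\theta$.

Suppose that the maximal rank of the map $(\kappa_1,\dots,\kappa_q)$ on $U$ is less than $p$. By the constant rank theorem, the map is constant along some nonconstant curve in $U$. Along this curve, $\kappa_{q+1}$ is a continuous root of a fixed polynomial, which is nonzero since $\sigma\ne0$. So $\kappa_{q+1}$ is constant too. The curve then consists of relabellings of one point, which is impossible. Hence $q=p$ and $\det J\ne0$ in $A$.

It follows that each coordinate of $\theta$, as well as $1/\det(I-M)$, is a root of a nonzero polynomial with coefficients in $\R[\kappa_1,\dots,\kappa_p]$. Let $\beta\ne0$ be the product of their leading coefficients. For $d'<d$, the element $\beta_{d'}=P_{d'}(\kappa_1,\dots,\kappa_{p_{d'}+1})$ of $A$ is nonzero, since $p_{d'}+1\le p$. We define $\Phi_d$ as the product of the coordinates, the differences of row sums, and the numerators of $\sigma$, $\det J$, $\beta$ and all the $\beta_{d'}$.

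Properties (a) and (c) are now immediate. Property (d) holds because the vectors generated by $\Theta_{d'}$ lie in the closed set $\{P_{d'}=0\}$. In (b), we have $\beta(\theta_n)\to\beta(\theta)\ne0$, so that $\theta_n$ and $1/\det(I-M_n)$ are bounded. At a limit point, the matrix is nonnegative, has spectral radius at most one, and does not have the eigenvalue one. Its spectral radius is thus less than one by the Perron--Frobenius theorem. The limit point has the same first $p+1$ cumulants as $\theta$, so it lies in $\Theta_d$ and is a relabelling of $\theta$.
\end{proof}

\subsection{Identification of the kernels}

We rescale time so that $\Delta=1$. By Theorem~\ref{thident}, the two networks have the same parameter after relabelling, and hence the same $G_i$. In this subsection, a hat denotes the Laplace transform and $\tau(t)=(1-|t|)_+$. For a nonzero multi-index $\alpha$, we write $G^\alpha=\prod_iG_i^{\alpha_i}$ and
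\[
\rho_\alpha=\sum\nu_{i_0}\,h_{i_0i_1}*\dots*h_{i_{n-1}i_n}.
\]
Here, the sum is over the sequences $(i_0,\dots,i_n)$ in which each type $i$ occurs $\alpha_i$ times, and the empty convolution is $\delta_0$. The differences $\eta_\alpha=\rho_\alpha-\widetilde\rho_\alpha$ are integrable functions, as the atoms cancel. Stability of $M$ gives $\sum_\alpha\|\eta_\alpha\|_1<\infty$.

\begin{lemma}\label{lemobs}
Under the assumptions of Theorem~\ref{thkernel}, we have for all $z\in(0,1)$ and all integers $k\ge0$ that
\begin{equation}\label{obs}
\sum_\alpha G(z)^\alpha\int\tau(t-k)\,\eta_\alpha(t)\,dt=0 .
\end{equation}
\end{lemma}

\begin{proof}
The bin counts of a cascade form a nonzero, finitely supported sequence $c$. The sequence $y$ is the sum of the points of a Poisson process on this countable set, with some intensity $\Pi$. Its restriction to a finite set $K$ of bins is compound Poisson. So the law of $y$ determines the finite number $\Pi\{c:c|_K=b\}$ for each $b\ne0$. Letting $K$ increase to $\Z$ shows that it determines $\Pi$.

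Let $R_i(dt)=\E[z^{S_i}C_i(dt)]$. The sequences whose first nonzero term has index $0$ come from the cascades started in $[0,1)$. Summing over these sequences, we get
\[
\sum_c\Pi(\{c\})\,c_k\,z^{\sum_lc_l}=\sum_i\nu_i\int_0^1R_i\big([k-v,k+1-v)\big)\,dv=\sum_i\nu_i\int\tau(t-k)\,R_i(dt).
\]
The right side is therefore the same for both networks. The Mecke formula for the Poisson process of directly triggered trades gives $R_i=G_i(z)\big(\delta_0+\sum_jh_{ij}*R_j\big)$. Iterating this identity and using $M^n\to0$, we obtain $\sum_i\nu_iR_i=\sum_\alpha G(z)^\alpha\rho_\alpha$.
\end{proof}

Only one variable $z$ is free in \eqref{obs}. The next lemma shows that the identity nevertheless holds term by term.

\begin{lemma}\label{lemfree}
Under the assumptions of Theorem~\ref{thkernel}, we have $\int\tau(t-k)\eta_\alpha(t)\,dt=0$ for all $\alpha$ and all integers $k\ge0$.
\end{lemma}

\begin{proof}
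The $G_j$ are linearly independent by Lemma~\ref{lemax}, and they vanish at $0$. So the $G_j-1$ are linearly independent. As $M$ is invertible, so are the $u_i$. The monomials $G^\alpha=z^{|\alpha|}e^{\alpha\cdot u}$ thus have distinct exponents $\alpha\cdot u\in\Gamma$. By Lemma~\ref{lemax}, the functions $G_1,\dots,G_d$ are algebraically independent over $\C$.

If all kernels vanish on $(0,\delta)$, then $\eta_\alpha$ vanishes on $(0,(|\alpha|-1)\delta)$. The sum in \eqref{obs} is then finite, and algebraic independence gives the result.

Suppose now that all kernels are mixtures of exponentials. Let $\varphi$ be the coefficient of a given power of $z$ in $\sum_\alpha G(z)^\alpha\eta_\alpha$. Since $G^\alpha=O(z^{|\alpha|})$, it is a finite linear combination of convolutions $g_1*\dots*g_n$ of mixtures with nonnegative mixing measures. Each $g_l$ is holomorphic on $\Re t>0$ with $|g_l(t)|\le g_l(\Re t)$. The convolution equals $t^{n-1}\int\prod_lg_l(tx_l)\,dx$, the integral being over the unit simplex. It is therefore holomorphic on $\Re t>0$, with modulus at most
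\[
(|t|/\Re t)^{n-1}\,(g_1*\dots*g_n)(\Re t).
\]
For $\Re t\ge1$, the last factor is at most $\sum_lg_l(1/n)\prod_{j\ne l}\|g_j\|_1$.

Thus $\Psi(x)=\int\tau(v)\varphi(x+v)\,dv$ is holomorphic on $\Re x>1$ and has polynomial growth on $\Re x\ge2$. By \eqref{obs}, it vanishes at $2,3,\dots$. By Carlson's theorem, a function with these properties is zero. Hence
\[
\Psi''(x)=\varphi(x+1)-2\varphi(x)+\varphi(x-1)=0,\qquad x>1 .
\]
The sequence $k\mapsto\varphi(t+k)$ is then affine for each $t>0$, and integrability forces $\varphi=0$. We conclude that $\sum_\alpha G(z)^\alpha\eta_\alpha=0$. For $s>0$ and $g\in[0,1]^d$, we have
\[
\sum_\alpha g^\alpha\widehat\rho_\alpha(s)=\nu'\big(I-\diag(g)\widehat h(s)\big)^{-1}g ,
\]
which is rational in $g$. The rational functions of the two networks agree at $g=G(z)$, and so they are equal by algebraic independence. Comparing their Taylor coefficients gives $\widehat\eta_\alpha(s)=0$ for all $s>0$, that is, $\eta_\alpha=0$.
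\end{proof}

\begin{proof}[Proof of Theorem~\ref{thkernel}]
Fix $s>0$ and put $s_l=s+2\pi\mathrm il$ for $l\in\Z$. The periodic function $w(t)=\sum_{k\in\Z}e^{s(t-k)}\tau(t-k)$ takes values in $[e^{-s},e^s]$. It has the absolutely convergent Fourier series $\sum_l\psi(s_l)e^{-2\pi\mathrm ilt}$, in which $\psi(s)=(2\sinh(s/2)/s)^2$. Summing the identities of Lemma~\ref{lemfree} with weights $e^{-sk}$ gives
\begin{equation}\label{alias}
\int_0^\infty e^{-st}w(t)\,\eta_\alpha(t)\,dt=\sum_{l\in\Z}\psi(s_l)\,\widehat\eta_\alpha(s_l)=0 .
\end{equation}

We first take $\alpha=(n+1)e_i$, in which $e_i$ is the $i$th unit vector, so that $\rho_\alpha=\nu_ih_{ii}^{*n}$. By \eqref{alias} and the bounds on $w$, the ratio of the Laplace transforms of $h_{ii}$ and $\widetilde h_{ii}$ at $s$ lies in $[e^{-2s/n},e^{2s/n}]$. Letting $n\to\infty$ for each $s$ gives $h_{ii}=\widetilde h_{ii}$.

We next take $\alpha=ne_i+e_j$ with $j\ne i$ and $n\ge2$. Write $a=\widehat h_{ii}$, $X=\nu_i\widehat h_{ij}$ and $Y=\nu_j\widehat h_{ji}$. The single occurrence of $j$ is first, last, or in one of $n-1$ inner positions. Therefore
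\[
\widehat\eta_\alpha=a^{n-1}E_1+(n-1)\,a^{n-2}E_2,\qquad E_1=X+Y-\widetilde X-\widetilde Y,\quad E_2=(XY-\widetilde X\widetilde Y)/\nu_j .
\]
As $h_{ii}$ is a nonzero, nonnegative integrable function, we have $|a(s_l)|<a(s)$ for $l\ne0$. By the Riemann--Lebesgue lemma, we even have $\sup_{l\ne0}|a(s_l)|<a(s)$. After division of \eqref{alias} by $a(s)^{n-2}$, the sum over $l\ne0$ thus tends to zero. So $a(s)E_1(s)+(n-1)E_2(s)\to0$ as $n\to\infty$, and $E_1(s)=E_2(s)=0$.

It follows that $(\widetilde X-X)(\widetilde X-Y)=0$ on $(0,\infty)$. If $m_{ij}=0$, there is nothing to prove. Otherwise, Condition~\ref{condkernel}(c) gives $\widetilde X(0)=\nu_im_{ij}\ne Y(0)$. Hence $\widetilde X=X$ near $0$, and on $(0,\infty)$ by analyticity. This proves that $\widetilde h_{ij}=h_{ij}$.
\end{proof}

\subsection{Central limit theorem and Wald test}\label{secproofclt}

As the cascades form a Poisson process, we have for bounded intervals $I_1,\dots,I_r$ that
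\begin{equation}\label{cum}
\cum\big(N(I_1),\dots,N(I_r)\big)=\sum_i\nu_i\int_\R\E\prod_{l=1}^rC_i(I_l-t)\,dt\ \ge0 .
\end{equation}
In particular, $\cum_r(N([0,L)))=\sum_i\nu_i\E\sum(L-R)_+$. Here, the inner sum is over the $S_i^r$ ordered $r$-tuples of trades of the cascade, and $R$ is the time between the first and the last trade of the tuple. Monotone convergence gives \eqref{kappa}.

\begin{lemma}\label{lemclt}
Under Condition~\ref{condclt}, any finite family of the variables $\sqrt{T\Delta/v_r}\,(\widehat\kappa_r-\kappa_r)$, $r\ge1$, converges in distribution to independent standard normal variables.
\end{lemma}

\begin{proof}
\emph{Bias.} The quantity $\{(2\ell-R)_+-(\ell-R)_+\}/\ell$ lies in $[0,1]$ and equals $1$ if $R\le\ell$. If $L_i$ denotes the duration of the cascade, we deduce that
\[
\Big|\frac{\cum_r(B_1+B_2)-\cum_r(B_1)}{\ell}-\kappa_r\Big|\le\sum_i\nu_i\,\E\big[S_i^r\mathbf 1_{\{L_i>\ell\}}\big].
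\]
For small $a>0$, the matrix $M_a=\int e^{at}h(t)\,dt$ has spectral radius less than one. Then $\E[e^{aL_i}]\le\E\int e^{at}C_i(dt)=((I-M_a)^{-1}\mathbf 1)_i$. By the Cauchy--Schwarz inequality, the bias is $O(e^{-a\ell/2})=o(1/T)$.

\emph{Polynomial averages.} Let $\xi_k=(B_k-\ell\kappa_1)/\sqrt{\ell\kappa_2}$ for $k\in\Z$. By \eqref{cum}, we have for $b\ge2$ that
\begin{equation}\label{summable}
\sum_{k_2,\dots,k_b\in\Z}\big|\cum(\xi_{k_1},\dots,\xi_{k_b})\big|=\kappa_b\,\kappa_2^{-b/2}\,\ell^{1-b/2}.
\end{equation}
Since $\operatorname{Var}(\xi_1)\to1$, the case $b=2$ gives $\sum_k|\operatorname{Cov}(\xi_j,\xi_k)-\mathbf 1_{\{j=k\}}|\to0$. For a polynomial $Q$, let $U_Q$ be the centered version of $n^{-1/2}\sum_{k\le n}Q(\xi_{2k-1},\xi_{2k})$.

We use the formula of Leonov and Shiryaev (1959). It expresses the joint cumulant of $q$ monomials as a sum over the partitions of their factors which connect all $q$ monomials, each partition contributing the product of the joint cumulants of its parts. Parts of size one contribute zero here. Order the parts so that each one after the first meets a monomial already met. Fix the index of a monomial met by the first part, and sum over the other indices with \eqref{summable}, beginning with the last part. The result is $O(1)$, and it is $O(\ell^{-1/2})$ if some part has size at least three. The $q$th cumulant of $U_Q$ is therefore $O(n^{1-q/2})$.

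For $q=2$, only pairings remain in the limit, and the same bound allows us to replace each covariance by $\mathbf 1_{\{j=k\}}$. Thus $U_Q$ converges to a centered normal law with variance $\operatorname{Var}Q(Z_1,Z_2)$, in which $Z_1$ and $Z_2$ are independent standard normal variables. The convergence is joint in $Q$ by linearity.

\emph{Delta method.} An empirical cumulant is a fixed polynomial in the empirical moments. By \eqref{summable}, the moments of $\xi_1$ and $\xi_1+\xi_2$ converge to those of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. At $\mathcal N(0,\varsigma^2)$, the influence function of the cumulant generating function is $e^{tx-\varsigma^2t^2/2}-1$. That of the $r$th cumulant is thus $\varsigma^r\He_r(x/\varsigma)$, in which $\He_r$ is the Hermite polynomial. Hence
\[
\sqrt n\,\ell\,(\ell\kappa_2)^{-r/2}(\widehat\kappa_r-\kappa_r)=U_{Q_r}+o_\Pb(1),
\]
with
\[
Q_r(x,y)=2^{r/2}\He_r\Big(\frac{x+y}{\sqrt2}\Big)-\He_r(x)=\sum_{j=1}^r\binom rj\He_{r-j}(x)\He_j(y).
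\]
The variables $Q_r(Z_1,Z_2)$ are uncorrelated, with variances $\sum_{j=1}^r\binom rj^2(r-j)!\,j!=r!\,(2^r-1)$. We conclude since $2n\ell/(T\Delta)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thclt}]
We write $\varepsilon_T$ for $T^{-1/2}$ times a power of $\log T$ which may change from line to line. By Lemma~\ref{lemclt}, we have $SSR_d(\theta^*)=O_\Pb(\varepsilon_T^2)=o_\Pb(T^{-1/2})$. For $d'<d$, property (d) of a regular parameter keeps $\inf SSR_{d'}$ above a positive constant with probability tending to one. Thus $\Pb(\widehat d=d)\to1$.

On this event, $SSR_d(\check\theta)\le SSR_d(\theta^*)+1/T$. So $\kappa_r(\check\theta)-\kappa_r(\theta^*)=O_\Pb(\varepsilon_T)$ for $r\le p+1$. Properties (a) and (b) give the consistency of $\check\theta$, and then (c) gives $\check\theta-\theta^*=O_\Pb(\varepsilon_T)$. A Taylor expansion yields
\[
\widehat\theta-\theta^*=J(\theta^*)^{-1}\big(\widehat\kappa-\kappa(\theta^*)\big)+O_\Pb(\varepsilon_T^2).
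\]
The eigenvalues of $D_T$ are bounded away from zero, so the remainder is negligible. The deterministic matrices $D_T^{-1/2}J(\theta^*)^{-1}V_T^{1/2}$ are orthogonal. Lemma~\ref{lemclt} gives the limit $\mathcal N(0,I_p)$ along every subsequence on which they converge, and hence along the whole sequence.

Finally, we have $\|\widehat D_T-D_T\|=O_\Pb(\varepsilon_T)$ and $\|\widehat D_T^{1/2}-D_T^{1/2}\|\le\|\widehat D_T-D_T\|^{1/2}$ in operator norm. Therefore $\widehat D_T^{-1/2}D_T^{1/2}\to I_p$ in probability, and Slutsky's theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corwald}]
For one type, Lemma~\ref{lemflow} gives $\kappa_1=\nu s$, $\kappa_2=\nu s^3$ and $\kappa_3=\nu(3s^5-2s^4)$, with $s=1/(1-m)$. Under $H_0$, we therefore have
\begin{equation}\label{onetype}
\kappa_3-3\kappa_2^2/\kappa_1+2\kappa_2^{3/2}/\kappa_1^{1/2}=0 .
\end{equation}
Since $v_3=84\kappa_2^3\ell^2$ and $v_1+v_2=o(v_3)$, the first claim follows from Lemma~\ref{lemclt}. Conversely, if \eqref{onetype} holds, then $s=(\kappa_2/\kappa_1)^{1/2}\ge1$ and $\nu=\kappa_1/s$ define an element of $\Theta_1$ with the same first three cumulants. Property (d) excludes this for a regular parameter with $d\ge2$. In that case, $W_T$ grows like $T/\ell^2$.
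\end{proof}

\subsection{Lower bound}

We match coefficients by the Borsuk--Ulam theorem, as Hardt and Price (2015) do for Gaussian mixtures.

\begin{proof}[Proof of Proposition~\ref{proplower}]
Put $r_i=\frac14+\frac i{4d}$ and $q=d^2-d$. We equip the $q$-dimensional space of matrices $E$ with zero row sums with the norm $\max_{i,j}d|E_{ij}|/r_i$. For $E$ in the unit sphere, the matrix $m_{ij}=r_i/d+E_{ij}$ is nonnegative and has the distinct row sums $r_i\le1/2$. Let $\pi_E(k)=d^{-1}\sum_i\Pb(S_i=k)$.

The map $E\mapsto(\pi_E(k))_{1\le k<q}$ is continuous from a sphere of dimension $q-1$ to $\R^{q-1}$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm E$. An entry with $|E_{ij}|=r_i/d$ gives (a). The cascade sizes are stochastically dominated by the total progeny $S$ of a Poisson$(1/2)$ branching process, for which $\E[(2/\sqrt e)^S]=2$. So $\pi_E$ and $\pi_{-E}$ are within $2(\sqrt e/2)^q$ in total variation.

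We take $h_{ij}=m_{ij}\epsilon^{-1}\mathbf 1_{(0,\epsilon)}$ and use the same exogenous arrival times in both networks. The sizes of the cascades started in $[0,T\Delta)$ can be coupled so that they all agree, except with probability at most $2T\Delta(\sqrt e/2)^q$. The mean duration of a cascade is at most $2\epsilon$. So the probability that a cascade of either network crosses one of the $T+1$ bin edges is at most $4\epsilon(T+1)$. Outside these two events, the counts agree. Choosing $\epsilon$ small enough gives (b).
\end{proof}

\end{document}
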